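# The Minimax Sample Complexity of PAC Battling Bandits in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probably approximately correct (PAC) battling-bandit problem in the Plackett-Luce model. A learner repeatedly plays $k$ out of $n$ items, sees a ranking of the top $m$, and must return an $\epsilon$-optimal item with probability $1-\delta$. The known worst-case bounds are $\Omega\big(\frac{n}{m\epsilon^2}\ln\frac1\delta\big)$ and $O\big(\frac{n}{m\epsilon^2}\ln\frac k\delta\big)$, and Saha and Gopalan conjectured that the upper bound is tight. We show that neither is tight in general: the minimax sample complexity is
$$\Theta\Big(\frac{n\ln(1/\delta)+k\ln k}{m\epsilon^2}\Big).$$
We then find the leading constant of both terms. If $\delta\to0$, and either $k=o(n)$ or $\ln(1/\delta)=o(\ln k)$, the minimax sample complexity is $(1+o(1))\big(\frac{n\ln(1/\delta)}{J_0}+\frac{\ln k}{J_1}\big)$ for explicit information rates $J_0,J_1$. This holds for fixed as well as vanishing $\epsilon$, with no assumption on the item weights. For dueling bandits it gives $(1+o(1))\,n\ln\frac1\delta\big/\ln\frac1{1-4\epsilon^2}$.

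## 1 Introduction

In a dueling bandit, a learner looks for a good item by comparing two items at a time. Saha and Gopalan (2019) studied the *battling bandit* extension, in which each comparison involves exactly $k$ items and reveals the $m$ most preferred, according to a Plackett-Luce (PL) model. For finding an $\epsilon$-optimal item with probability $1-\delta$, they proved that $\Omega(\frac{n}{m\epsilon^2}\ln\frac1\delta)$ plays are necessary and that $O(\frac{n}{m\epsilon^2}\ln\frac k\delta)$ suffice. They conjectured that the lower bound should be raised to meet the upper one (Remarks 4 and 7 of the arXiv version).

The gap leaves the effect of the subset size undetermined. Do large subsets make learning slower than pairs do? Can they make it faster? How much is each additional ranked position worth? Our contributions are as follows.

1. We prove that the minimax sample complexity is $\Theta\big(\frac{n\ln(1/\delta)+k\ln k}{m\epsilon^2}\big)$ for all $n$, $k$ and $m$ (Theorems 3 and 6). This improves both known bounds and disproves the conjecture. We also settle the variant that allows sets of any size up to $k$ (Corollary 7).

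2. We determine the leading constant (Corollary 13). For small $\epsilon$, under the conditions in the abstract, the sample complexity is
$$\frac{1+o(1)}{8\epsilon^2}\left(\frac{n\ln(1/\delta)}{m-H_k+H_{k-m}}+\frac{k\ln k}{m}\right),\tag{1}$$
where $H_j$ is the $j$-th harmonic number. The lower bound (Theorem 8) applies to every adaptive algorithm and shows that the two costs add up on a single instance.

3. The matching algorithm (Theorem 12) has a deterministic bound on its number of plays. It rests on an identity: the log-likelihood ratios of the $k$ played items have the same sum *for every outcome* (Lemma 1). Used as credits, they are exhausted at a known rate, whatever the true weights are.

**Related Work:** The closest work is Saha and Gopalan (2019). Their *Halving-Battle* algorithm avoids the $\ln k$ factor, but only for $m=1$ and only when smaller sets may be played. Ren et al. (2018) meet the same logarithmic gap for winner feedback with bounded weight ratios, and leave it open. The instance-dependent bounds of Saha and Gopalan (2020) retain the factor $\ln(k/\delta)$. We know of no later improvement of the worst-case bounds.

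Exact constants are known for neighbouring problems. For bandits with rewards in $[0,1]$, Hassidim et al. (2020) asymptotically attain $\frac{n}{2\epsilon^2}\ln\frac1\delta$ when $\delta\ge1/n$, with a matching lower bound for elimination algorithms. Zhu et al. (2023) find the constant for maximum selection when all pairwise comparisons have the same known error probability. Yang and Feng (2023) and Goldberger and Rudi (2026) give asymptotically optimal procedures for exact identification as $\delta\to0$ with $n$ fixed, for separated choice models and for pairwise comparisons respectively.

We borrow several ideas. Section 4.2 adapts median elimination (Even-Dar et al., 2006), with the rank-breaking used by Saha and Gopalan (2019). It also uses tournament kings (Landau, 1953), as in selection with imprecise comparisons (Ajtai et al., 2009). Following a sharp filter by a cheap final selection is the design of Hassidim et al. (2020) and Zhu et al. (2023). From the former we also take the use of a random sample to handle instances with many near-best items. Our elimination rule is a one-sided sequential likelihood ratio test (Wald, 1945), and Algorithm 4 uses the specialist update of Freund et al. (1997).

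## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $KL$ for relative entropy, and $kl$ for its binary version. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ denotes a constant depending only on $\gamma$. Their values may change from line to line.

### 2.1 The Plackett-Luce Model

An instance is a vector of weights $\theta\in(0,\infty)^n$, with ties allowed. Let $\theta_{\max}=\max_i\theta_i$. A top-$m$ ranking of a $k$-set $S$ is drawn in $m$ *stages*. At each stage, one of the remaining items of $S$ wins, with probability proportional to its weight, and is removed. The *size* of a stage is the number of items remaining at its start, so the sizes are $k,k-1,\dots,k-m+1$.

The $m$ winners are called *listed* and occupy positions $1,\dots,m$. For convenience, the other items receive positions $m+1,\dots,k$ in uniformly random order. The position of item $a$ is $r_a$.

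### 2.2 Likelihood Ratios of Rankings

For $1<u\le6$, $y=u-1$ and $v>0$, define
$$\lambda_{u,m}(r)=u^{\mathbf 1(r\le m)}\prod_{j=k-\min(r,m)+1}^{k}\frac{j}{j+y},\qquad Q(v,m)=1-\prod_{j=k-m+1}^k\frac{j-1}{j-1+v}.$$
With $\psi(u)=\ln u-y/u$, the two information rates are
$$J_0(u,m)=\sum_{j=k-m+1}^k\Big[j\ln\Big(1+\frac yj\Big)-\ln u\Big],\qquad J_1(u,m)=Q(u,m)\,\psi(u).\tag{2}$$

**Lemma 1 (Likelihood ratios of one play).** *Let $\nu_0$ be the law of the top-$m$ ranking of $S$ when all weights equal $1$. For $a\in S$, let $\nu_a$ be its law when $\theta_a$ is raised to $u$. Write $\lambda=\lambda_{u,m}$. Then $d\nu_a/d\nu_0=\lambda(r_a)\le u$, and:*

1. *$\sum_{r=1}^k\ln\lambda(r)=-J_0(u,m)$, and $KL(\nu_0,\nu_a)=J_0(u,m)/k$.*
2. *$KL(\nu_a,\nu_0)\le J_1(u,m)$, and $\mathbf E_{\nu_a}[\ln^2\lambda(r_a)]\le CJ_1(u,m)$.*
3. *$\mathbf E_{\nu_0}[\lambda(r_a)]=1$, and $\mathbf E_{\nu_0}[\lambda(r_a)\lambda(r_b)]\le1$ for distinct $a,b\in S$.*

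**Lemma 2 (Estimates for the rates).**

1. *Suppose that, at every stage at which $i$ remains, the other remaining items have average weight at most $\theta_i/v$. Then $i$ is listed with probability at least $Q(v,m)$. Moreover, $Q(1,m)=m/k$ and $Q(v,m)/v$ is nonincreasing in $v$.*
2. *Up to absolute constants, $\psi(u)\asymp y^2$, $J_0(u,m)\asymp my^2$ and $J_1(u,m)\asymp my^2/k$.*
3. *If $0<\gamma<1$, $u'=1+(1-\gamma)y$ and $(1-\gamma)m\le m'\le m$, then $J_i(u',m')\ge(1-\gamma)^4J_i(u,m)$ for $i=0,1$.*

Both lemmas are proved in Appendix A.

## 3 Problem Setup

Throughout, $2\le k\le n$, $1\le m\le k$, $0<\epsilon\le1/\sqrt8$ and $0<\delta\le1/4$. The range of $\epsilon$ is that of the lower bounds of Saha and Gopalan (2019).

### 3.1 Feedback Models

In each round the learner plays a set of exactly $k$ distinct items, chosen adaptively and possibly at random. It observes a fresh top-$m$ ranking of that set. This includes winner information ($m=1$) and full rankings ($m=k$).

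### 3.2 Performance Objective

Item $i$ is *$\epsilon$-optimal* if $\theta_i/(\theta_i+\theta_{\max})>\frac12-\epsilon$. Equivalently,
$$\theta_i>\theta_{\max}/R,\qquad\text{where } R=\frac{1+2\epsilon}{1-2\epsilon}.$$
Note that $R<6$ and $4\epsilon\le\ln R\le R-1\le14\epsilon$.

An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance, it stops at an almost surely finite time $\tau$ and its output $I$ is $\epsilon$-optimal with probability at least $1-\delta$. The *minimax sample complexity* $T^*$ is the infimum of $\sup_\theta\mathbf E_\theta[\tau]$ over such algorithms.

We abbreviate $L=\ln(1/\delta)$ and $J_i=J_i(R,m)$, and put
$$\mathcal T=\frac{nL}{J_0}+\frac{\ln k}{J_1},\qquad \mathcal E=\frac{n+kL}{m\epsilon^2}.$$
By Lemma 2, $\mathcal T\asymp(nL+k\ln k)/(m\epsilon^2)$.

Let $P_0$ be the law of a run when all weights equal $1$, and let $P_a$ be its law when $\theta_a$ is raised to $R$. Under $P_a$, only $a$ is $\epsilon$-optimal. The history after $t$ plays, including the learner's random seed, is $\mathcal F_t$.

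## 4 Analysis of the Minimax Rate

In this section we show that $T^*\asymp\mathcal T$ for all values of the parameters.

### 4.1 Lower Bound for the Rate

**Theorem 3 (Lower Bound on Sample Complexity).** $\;T^*\ge c\,\dfrac{nL+k\ln k}{m\epsilon^2}$.

*Proof (sketch).* We use the following inequality, treating each playable set as an arm.

**Lemma 4 (Kaufmann et al., 2016, Lemma 1).** *Let $\nu_S,\nu'_S$ be the mutually absolutely continuous feedback laws of $S$ under two instances, and let $P,P'$ be the corresponding laws of a run. Let $N_S$ count the plays of $S$ up to an almost surely finite stopping time $\tau$. For every $E\in\mathcal F_\tau$,*
$$\sum_S\mathbf E_P[N_S]\,KL(\nu_S,\nu'_S)\ge kl(P(E),P'(E)).$$

Changing measure from $P_0$ to $P_a$ gives the first term. Changing it in the opposite direction gives the second, as in Fano's inequality. See Appendix B.1. ∎

### 4.2 Algorithms Attaining the Rate

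After repeated plays of a set, let $w_{ij}$ count the plays in which $i$ won a stage while $j$ remained. Say that $i$ *defeats* $j$ if $w_{ij}>w_{ji}$, and break ties arbitrarily to obtain a tournament. For $0<\alpha\le2$, put
$$t(\alpha,\delta)=\Big\lceil\frac{1000k}{m\alpha^2}\ln\frac1\delta\Big\rceil.$$

**Principles of algorithm design.** Keeping a single item from a group requires a union bound over the group, which costs $\ln k$. Removing a constant fraction does not. We therefore remove constant fractions until one group is left, and pay for the union bound once.

> **Algorithm 1: Prune$(A,\alpha,\delta)$**
>
> For $h=1,2,\dots$, while $|A|>k$:
> 1. Set $\alpha_h=\alpha/(2h^2)$ and $\delta_h=\delta/(2h^2)$.
> 2. Choose $\lfloor|A|/k\rfloor$ disjoint $k$-subsets of $A$, and play each $t(\alpha_h,\delta_h/4)$ times.
> 3. From each subset, delete from $A$ the $\lceil k/6\rceil$ items that suffered the most defeats.
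>
> Return $A$.

> **Algorithm 2: Select$(A,\alpha,\delta)$**
> 1. Set $A'=\text{Prune}(A,\alpha/2,\delta/2)$.
> 2. Play any fixed $k$-set containing $A'$ for $t\big(\alpha/4,\delta/(2|A'|^2)\big)$ rounds.
> 3. Return an item of $A'$ that suffered the fewest defeats within $A'$.

**Lemma 5.** *For nonempty $A$, Prune makes at most $C|A|L/(m\alpha^2)$ plays. With probability at least $1-\delta$, its output contains an item of weight greater than $e^{-\alpha}\max_{i\in A}\theta_i$.*

**Theorem 6 (Select: Correctness and Sample Complexity).** *For nonempty $A$, Select always makes at most*
$$C\,\frac{(|A|+k)L+k\ln\min(|A|,k)}{m\alpha^2}$$
*plays. If $\max_{i\in A}\theta_i\ge\theta_{\max}/6$, its output has weight greater than $e^{-\alpha}\max_{i\in A}\theta_i$ with probability at least $1-\delta$. In particular, Select$([n],\ln R,\delta)$ is $(\epsilon,\delta)$-PAC with sample complexity $O\big(\frac{nL+k\ln k}{m\epsilon^2}\big)$.*

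*Proof (sketch).* If a group contains many near-best items, one of them survives. Otherwise its best item suffers few defeats, by Markov's inequality, and survives itself. The final output is linked to the best survivor by at most two comparisons. See Appendix B.2. ∎

**Remark 1.** The conjectured rate $\frac n{m\epsilon^2}\ln\frac k\delta$ is correct exactly when $\min\{n/k,\ (\ln k)/L\}$ is bounded. For constant $\delta$ and $n\ge k\ln k$, it is too large by a factor of order $\ln k$.

### 4.3 Subsets of Variable Size

Suppose instead that any set $S$ with $2\le|S|\le k$ may be played, and that its top $\min(m,|S|)$ items are revealed.

**Corollary 7.** *In this model the minimax sample complexity is $\Theta\big(\frac{nL+m\ln m}{m\epsilon^2}\big)$.*

The proof is in Appendix B.3.

## 5 Analysis of the Leading Constant

We return to sets of size exactly $k$, and fix $\gamma\in(0,1/100]$.

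### 5.1 Lower Bound for the Leading Constant

**Theorem 8 (Sharp Lower Bound on Sample Complexity).** *There are $n_0$ and $\delta_0>0$, depending only on $\gamma$, such that for $n\ge n_0$ and $\delta\le\delta_0$, every $(\epsilon,\delta)$-PAC algorithm satisfies*
$$P_0\big(\tau\ge(1-4\gamma)\mathcal T\big)\ge1-\gamma.$$

*Proof (sketch).* To stop under $P_0$, the learner must bring the average likelihood ratio of the alternatives $P_a$ down to about $\delta$. By Lemma 1, many of these ratios are still well above $\delta$ after almost $nL/J_0$ plays. A truncated second-moment argument shows that their sum stays large for almost $(\ln n)/J_1$ further plays. See Appendix C.1. ∎

### 5.2 Algorithms Attaining the Leading Constant

Set
$$u=1+(1-\gamma)(R-1),\qquad y=u-1,\qquad \alpha=\tfrac12\ln(R/u),$$
$$m'=\min\{m,\lceil(1-\gamma)k\rceil\},\qquad\delta'=\delta/6,\qquad L'=\ln(1/\delta').$$
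Then $\alpha\ge(R-u)/(2R)\ge\gamma\epsilon$ and $L'\le3L$. Each of the first $m'$ stages has size greater than $\gamma k$. By Lemma 2,
$$J_i(u,m')\ge(1-\gamma)^4J_i\qquad(i=0,1).\tag{3}$$
Call an item *strong* if its weight exceeds $\theta_{\max}/u$.

The first routine accounts for the term $nL/J_0$.

> **Algorithm 3: Attrition**
> 1. Give each item credit $(1+\gamma)L'$. An item is *alive* while its credit is positive.
> 2. While more than $\max\{k,\gamma^3n\}$ items are alive, play a uniformly random $k$-set of alive items. Add $\ln\lambda_{u,m'}(r_a)$ to the credit of each played item $a$.
> 3. Return the set of alive items.

**Lemma 9.** *Attrition always makes at most $(1+C\gamma)nL/J_0+C_\gamma\mathcal E$ plays. There is $\eta=\eta(\gamma)\in(0,1)$ such that, if at most $\eta n$ items are strong, any fixed heaviest item survives with probability at least $1-\delta'$.*

The second routine accounts for the term $(\ln k)/J_1$. It reduces one $k$-set to a short list. Define
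$$\kappa=\frac{\gamma y^2}{u},\qquad\beta=\gamma\ln u+\ln\Big(1-\frac{\gamma y}{u}\Big),\qquad N=\Big\lceil\frac{\gamma\ln k+L'}{\beta}\Big\rceil,\qquad\bar p=(1-6\gamma)Q(u,m').$$

> **Algorithm 4: Nominate$(S)$**
> 1. Set $\pi_i=1/k$ for all $i\in S$.
> 2. Play $S$ for $\big\lceil\frac{N+L'/\gamma}{(1-\gamma)\bar p}\big\rceil$ rounds. In each round, set $z=0$ and process stages $1,\dots,m'$ in order, for as long as $z<1/\gamma$. To process a stage with remaining set $U$ and winner $w$:
>    - put $q=\pi_w/\sum_{i\in U}\pi_i$, and nominate $w$ with probability $\kappa q$;
>    - for each $i\in U$, multiply $\pi_i$ by $u^{\mathbf 1(i=w)}/(1+yq)$;
>    - add $q$ to $z$.
> 3. Return the items in the first $\lceil2Ny^2/\delta'\rceil$ nominations (all of them, if there are fewer), together with $\lceil L'/\gamma^2\rceil$ independent uniform samples from $S$.

**Lemma 10.** *Nominate makes at most $(1+C\gamma)(\ln k)/J_1+C_\gamma\mathcal E$ plays and returns at most $C_\gamma(\ln k+L')/\delta'$ items. With probability at least $1-3\delta'$, one of them has weight greater than $\max_{i\in S}\theta_i/u$.*

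The third routine covers instances with many strong items. Let $B=\lceil2/(\eta\gamma^3)\rceil$.

> **Algorithm 5: Backup**
> 1. If $L\le\ln k$, return $\lceil L'/\eta\rceil$ independent uniform samples from $[n]$.
> 2. Otherwise, if $n\le B$, return $[n]$.
> 3. Otherwise, split $[n]$ into $B$ nonempty blocks of size at most $2n/B$. Run Select$(\cdot,\alpha,(\delta')^{\gamma^3}/4)$ on each block, and return the $B$ outputs.

**Lemma 11.** *Backup makes at most $C\gamma\mathcal T+C_\gamma\mathcal E$ plays and returns at most $C_\gamma\min(L,k)$ items. If more than $\eta n$ items are strong, then with probability at least $1-\delta'$ some returned item has weight greater than $e^{-\alpha}\theta_{\max}/u$.*

> **Algorithm 6: Battle-of-Attrition**
> 1. Let $A$ be the output of Attrition.
> 2. Let $S$ be any $k$-set containing Prune$(A,\alpha,\delta')$.
> 3. Let $F$ be the union of the outputs of Nominate$(S)$ and Backup.
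> 4. Return Select$(F,\alpha,\delta')$.

**Theorem 12 (Battle-of-Attrition: Correctness and Sample Complexity).** *Algorithm 6 is $(\epsilon,\delta)$-PAC and always makes at most $(1+C\gamma)\mathcal T+C_\gamma\mathcal E$ plays.*

*Proof (sketch).* If few items are strong, Attrition keeps the best item itself, so Nominate may use almost the whole tolerance. If many are strong, Backup supplies a good item directly. See Appendices C.2–C.5. ∎

**Corollary 13 (Exact Asymptotics).** *Along any sequence of parameters $(n,k,m,\epsilon,\delta)$ with*
$$\delta\to0\qquad\text{and}\qquad\frac nk+\frac{\ln k}{\ln(1/\delta)}\to\infty,$$
*we have*
$$T^*=(1+o(1))\left(\frac{n\ln(1/\delta)}{J_0}+\frac{\ln k}{J_1}\right).$$

*Proof.* The hypotheses imply $n\to\infty$ and $\mathcal E=o(\mathcal T)$. Apply Theorems 8 and 12, and then let $\gamma\to0$. ∎

**Remark 2.** For $k=2$, definition (2) gives $J_0=-\ln(1-4\epsilon^2)$. As $\epsilon\to0$, the formulas in Appendix A.2 give $J_0\sim8\epsilon^2(m-H_k+H_{k-m})$ and $J_1\sim8\epsilon^2m/k$, uniformly in $k$ and $m$. This proves (1). For winner feedback, the first term of (1) is $\frac{k}{k-1}\cdot\frac{nL}{8\epsilon^2}$. So when that term dominates, larger subsets do beat pairs, by a factor approaching $2$.

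**Remark 3.** The second hypothesis of Corollary 13 cannot simply be dropped. For fixed $n=k\ge3$, $m=1$ and small fixed $\epsilon$, we have $\liminf_{\delta\to0}T^*/\mathcal T>1$ (Appendix C.6).

## 6 Conclusion and Future Directions

The cost of PAC battling has two parts. Ruling out the $n$ candidates takes $nL/J_0$ plays, and isolating a good item within a last group takes $(\ln k)/J_1$. Their sum always gives the right order. As $\delta\to0$ it also gives the right constant, outside the regime where $n=O(k)$ and $L=\Omega(\ln k)$.

**Future Directions.** We have not determined the constant in that remaining regime, or for fixed $\delta$. Our constants $C_\gamma$ are large, so a sharper second-order term would be useful. It would also be interesting to extend the credit scheme to other random utility models.

---

# Supplementary Material

## A Appendix for Section 2

### A.1 Proof of Lemma 1

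A stage of size $j$ at which $a$ remains contributes the factor $u^{\mathbf 1(a\text{ wins})}j/(j+y)$ to the likelihood ratio. Later stages contribute $1$. The product is $\lambda(r_a)$, which is at most $u$.

*Part 1.* At a stage of size $j$, exactly $j$ items remain and exactly one wins. The logarithms of their factors sum to $\ln u-j\ln(1+y/j)$. Summing over stages gives the identity. The formula for $KL(\nu_0,\nu_a)$ follows because $r_a$ is uniform under $\nu_0$.

*Part 2.* Under $\nu_a$, if $a$ remains at a stage of size $j$, it wins with probability $h_j=u/(j+y)$. The expected logarithm of its factor is
$$h_j\ln u-\ln(1+y/j)\le h_j\ln u-\frac y{j+y}=h_j\psi(u).$$
Multiply by the probability that $a$ remains, and sum over stages. The result is $\psi(u)$ times the probability that $a$ is listed, which is $J_1(u,m)$.

For the second moment, we have $x\ln^2x\le C(x\ln x-x+1)$ on $(0,6]$, since the ratio of the two functions extends continuously to $[0,6]$. Substitute $x=\lambda(r_a)$ and take expectations under $\nu_0$.

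*Part 3.* A likelihood ratio has mean $1$, so $\sum_r\lambda(r)=k$. By Cauchy–Schwarz, $\sum_r\lambda(r)^2\ge k$. Therefore
$$\mathbf E_{\nu_0}[\lambda(r_a)\lambda(r_b)]=\frac{k^2-\sum_r\lambda(r)^2}{k(k-1)}\le1.\qquad∎$$

### A.2 Proof of Lemma 2

*Part 1.* If $i$ remains at a stage of size $j$, it loses with probability at most $(j-1)/(j-1+v)$. This gives the first claim. The product telescopes at $v=1$. Each factor is nonnegative, nonincreasing and convex in $v$, and hence so is the product. Thus $Q(\cdot,m)$ is nonnegative, nondecreasing and concave, and $Q(v,m)/v$ is nonincreasing. In particular,
$$m/k\le Q(u,m)\le um/k.$$

*Part 2.* Let $f_j(u)$ be the $j$-th summand of $J_0$. Integrating the derivatives of $f_j$ and $\psi$ from $1$ to $u$ gives
$$f_j(u)=y^2\int_0^1\frac{(j-1)s\,ds}{(1+ys)(j+ys)},\qquad\psi(u)=y^2\int_0^1\frac{s\,ds}{(1+ys)^2}.\tag{4}$$
So $f_1=0$, while $y^2/84\le f_j\le y^2/2$ for $j\ge2$. At least $m/2$ stages have size $j\ge2$. Also
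$$\frac{y^2}{2u^2}\le\psi(u)\le\frac{y^2}2.\tag{5}$$
The three estimates follow.

*Part 3.* By (4), $f_j(u')\ge(1-\gamma)^2f_j(u)$ and $\psi(u')\ge(1-\gamma)^2\psi(u)$. Since $f_j$ is nondecreasing in $j$, we have $J_0(u',m')\ge\frac{m'}mJ_0(u',m)$. This proves the claim for $J_0$.

Next, $Q(u',m')=\frac1k\sum_{r\le m'}\lambda_{u',m}(r)$, and the summands are nonincreasing in $r$. Hence
$$Q(u',m')\ge\frac{m'}mQ(u',m)\ge\frac{m'}m\cdot\frac{u'}uQ(u,m)\ge(1-\gamma)^2Q(u,m).$$
This proves the claim for $J_1$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 3

Let $N_a$ count the plays containing $a$, so that $\sum_aN_a=k\tau$. At least $n-1$ items satisfy $P_0(I\ne a)\ge1/2$, whereas $P_a(I\ne a)\le\delta$. For each such item, Lemmas 1 and 4 give
$$\mathbf E_0[N_a]\frac{J_0}k\ge kl(\tfrac12,\delta)=\frac12\ln\frac1{4\delta(1-\delta)}\ge cL.$$
Summing over these items yields $\mathbf E_0[\tau]\ge cnL/J_0$.

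Now choose $a$ with $P_0(I=a)\le1/n$. Since $P_a(I=a)\ge3/4$,
$$\mathbf E_a[\tau]\,J_1\ge kl(\tfrac34,\tfrac1n)\ge c\ln n.$$
The last inequality holds because $kl(\frac34,\frac1n)$ is positive for all $n\ge2$ and is at least $\frac34\ln n-\ln2$. Average the two lower bounds and apply Lemma 2. ∎

### B.2 Proofs of Lemma 5 and Theorem 6

**Lemma 14.** *Let $i,j\in S$ satisfy $\theta_i\ge\frac1{30}\max_{l\in S}\theta_l$ and $\theta_j\le e^{-\alpha}\theta_i$. After $t(\alpha,\delta)$ plays of $S$, item $j$ defeats $i$ with probability at most $\delta$.*

*Proof.* Let $p$ be the probability that, in one play, $i$ wins a stage while $j$ remains. Define $p'$ symmetrically. Conditioning on each stage at which both remain shows that $p'=p\,\theta_j/\theta_i\le e^{-\alpha}p$.

If $i$ is listed, one of these two events occurs. By Lemma 2, $p+p'\ge Q(1/30,m)\ge m/(30k)$, so $p\ge m/(60k)$. After $t$ plays, Markov's inequality gives
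$$\Pr(w_{ij}\le w_{ji})\le\mathbf E\big[(p'/p)^{(w_{ij}-w_{ji})/2}\big]=\big(1-(\sqrt p-\sqrt{p'})^2\big)^t.$$
Finally, $(\sqrt p-\sqrt{p'})^2\ge p(1-e^{-\alpha/2})^2\ge p\alpha^2/16\ge m\alpha^2/(960k)$. ∎

*Proof of Lemma 5.* Each iteration deletes at least $\lfloor|A|/k\rfloor k/6\ge|A|/12$ items. In terms of the initial set $A$, the number of plays is at most
$$\sum_{h\ge1}\frac{|A|}k\Big(\frac{11}{12}\Big)^{h-1}t(\alpha_h,\delta_h/4)\le\frac{C|A|L}{m\alpha^2}.$$

For correctness, let $i$ be a heaviest item at the start of iteration $h$. Call $j$ *close* if $\theta_j>e^{-\alpha_h}\theta_i$. Since $\sum_h\alpha_h<\alpha$ and $\sum_h\delta_h<\delta$, it suffices to show that a close item survives with probability at least $1-\delta_h$.

Put $d=\lceil k/6\rceil$. The claim is immediate if $i$ is in no group, or if its group has more than $d$ close items. Otherwise, let $Y$ count the items that are not close and defeat $i$. By Lemma 14, $\mathbf E[Y]\le(k-1)\delta_h/4$.

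Item $i$ suffers at most $z=d-1+Y$ defeats. At most $2z+1$ items suffer $z$ or fewer defeats, because among any $v$ items one loses to at least $(v-1)/2$ of the others. If $i$ is deleted, then $i$ and the $k-d$ survivors all suffer at most $z$ defeats. Hence $k-d+1\le2z+1$. Since $d\le(k+5)/6$, this gives
$$Y\ge\frac{k+2-3d}2\ge\frac{k-1}4.$$
By Markov's inequality, this has probability at most $\delta_h$. ∎

*Proof of Theorem 6.* The bound on the number of plays follows from Lemma 5 and $|A'|\le\min(|A|,k)$.

By Lemmas 5 and 14 and a union bound, the following both hold with probability at least $1-\delta$.

- A heaviest item $i$ of $A'$ satisfies $\theta_i>e^{-\alpha/2}\max_{l\in A}\theta_l$.
- For $j,l\in A'$, if $j$ defeats $l$ and $\theta_l\ge\theta_{\max}/30$, then $\theta_j>e^{-\alpha/4}\theta_l$.

The output $I$ equals $i$, or defeats $i$, or defeats an item of $A'$ that defeats $i$. Otherwise $I$ would lose to $i$ and to every item that defeats $i$, and so would suffer more defeats than $i$.

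Since $e^{-3\alpha/4}/6\ge1/30$, the second property applies at both steps of this chain. Thus $\theta_I\ge e^{-\alpha/2}\theta_i>e^{-\alpha}\max_{l\in A}\theta_l$. ∎

### B.3 Proof of Corollary 7

For the upper bound, apply Theorem 6 with subset size $\max(m,2)$.

For the lower bound, consider any playable set $S$. Lemmas 1 and 2, applied with the size of $S$, give $\sum_{a\in S}KL(\nu_0,\nu_a)\le Cm\epsilon^2$ and $KL(\nu_a,\nu_0)\le\psi(R)\le C\epsilon^2$. The two arguments of Appendix B.1 then give the lower bounds $cnL/(m\epsilon^2)$ and $c(\ln n)/\epsilon^2$. The claim follows since $n\ge m$. ∎

## C Appendix for Section 5

### C.1 Proof of Theorem 8

Let the algorithm keep playing a fixed set after it stops. Let $\Lambda_a(t)$ be the log-likelihood ratio of $P_a$ to $P_0$ on $\mathcal F_t$. Each play adds $\ln\lambda_{R,m}(r_a)$ to $\Lambda_a$ if it contains $a$, and adds $0$ otherwise. Put
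$$T_1=\Big\lfloor(1-3\gamma)\frac{nL}{J_0}\Big\rfloor,\qquad T_2=\Big\lfloor(1-3\gamma)\frac{\ln n}{J_1}\Big\rfloor,\qquad T=T_1+T_2.$$

**Step 1: many alternatives remain plausible at time $T_1$.** By Lemma 1, on every run,
$$\sum_a\Lambda_a(T_1)=-T_1J_0\ge-(1-3\gamma)nL.$$
Also $\mathbf E_0[\Lambda_a(T_1)^+]\le\mathbf E_0[e^{\Lambda_a(T_1)}]=1$. So, except with probability $1/(\gamma L)$, the positive parts sum to at most $\gamma nL$. In that case the negative parts sum to at most $(1-2\gamma)nL$, and the set
$$G=\{a:\Lambda_a(T_1)\ge-(1-\gamma)L\}$$
has size at least $n-\frac{1-2\gamma}{1-\gamma}n\ge\gamma n$.

**Step 2: their total likelihood stays large until time $T$.** Condition on $\mathcal F_{T_1}$, and suppose that $|G|\ge\gamma n$. For $0\le t\le T_2$, let $Z_a(t)$ be the process $\exp(\Lambda_a(T_1+t)-\Lambda_a(T_1))$, frozen when it first exceeds $n^{1-\gamma}$. Let $E_a$ be the event that it is frozen by time $T_2$, and write $Z_a=Z_a(T_2)$.

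Under $P_0$, part 3 of Lemma 1 shows that $Z_a(t)$ is a martingale and that $Z_a(t)Z_b(t)$ is a supermartingale for $a\ne b$. So the $Z_a$ have mean $1$ and nonpositive covariances. Moreover $Z_a\le6n^{1-\gamma}$, so each has variance at most $6n^{1-\gamma}$. Chebyshev's inequality gives
$$P_0\Big(\sum_{a\in G}Z_a<\tfrac34|G|\Big)\le\frac{96n^{1-\gamma}}{|G|}\le\frac{96}{\gamma n^\gamma}.$$

Under $P_a$, decompose $\Lambda_a(T_1+t)-\Lambda_a(T_1)$ into its predictable drift and a martingale. By part 2 of Lemma 1, the drift is at most $T_2J_1\le(1-3\gamma)\ln n$, and the martingale has variance at most $C\ln n$. A change of measure and Doob's maximal inequality give
$$\mathbf E_0[Z_a\mathbf 1(E_a)]=P_a(E_a)\le\frac C{\gamma^2\ln n}.$$
By Markov's inequality, the frozen terms contribute at most $|G|/4$ to $\sum_{a\in G}Z_a$, except with probability $C/(\gamma^2\ln n)$.

Outside these exceptional events, the unfrozen terms sum to at least $\gamma n/2$. Each of them is at most $n^{1-\gamma}$, which is at most $\gamma n/4$ for large $n$. Consequently,
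$$\min_{i\in[n]}\ \frac1n\sum_{a\ne i}e^{\Lambda_a(T)}\ge\frac\gamma4\delta^{1-\gamma}.\tag{6}$$
Combining Steps 1 and 2, inequality (6) fails with $P_0$-probability at most
$$\xi=\frac1{\gamma L}+\frac{96}{\gamma n^\gamma}+\frac C{\gamma^2\ln n}.$$

**Step 3: the algorithm has not yet stopped.** By the PAC property and (6),
$$\delta\ge\frac1n\sum_aP_a(\tau\le T,\,I\ne a)=\mathbf E_0\Big[\mathbf 1(\tau\le T)\frac1n\sum_{a\ne I}e^{\Lambda_a(T)}\Big]\ge\big(P_0(\tau\le T)-\xi\big)\frac\gamma4\delta^{1-\gamma}.$$
Hence $P_0(\tau\le T)\le\xi+4\delta^\gamma/\gamma$, which is at most $\gamma$ for suitable $n_0$ and $\delta_0$. Finally, $\mathcal T\ge cL$, so $T\ge(1-3\gamma)\mathcal T-2\ge(1-4\gamma)\mathcal T$ when $\delta_0$ is small enough. ∎

### C.2 Proof of Lemma 9

**Sample complexity.** Every credit increment is at least $-m'y/(\gamma k)\ge-5/\gamma$. Only items with positive credit are played, so no credit falls below $-5/\gamma$. By Lemma 1, each play reduces the total credit by exactly $J_0(u,m')$. The number of plays is therefore at most
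$$t_0=\Big\lfloor\frac{n\big((1+\gamma)L'+5/\gamma\big)}{J_0(u,m')}\Big\rfloor.$$
The stated bound follows from (3) and $L'=L+\ln6$. The output is nonempty, because more than $k$ items are alive before each play.

**Correctness.** Let $*$ be a heaviest item, and rescale so that $\theta_*=u$. Strong items then have weight at most $1+y$, and all others have weight at most $1$.

Fix a played set containing $*$ and $g$ other strong items. At a stage of size $j$ at which $*$ remains, it wins with probability $p\ge u/(j+(g+1)y)$. The reciprocal of its factor in $\lambda_{u,m'}$ has conditional mean
$$\frac{j+y}j\Big(1-\frac{py}u\Big)\le\frac{(j+y)(j+gy)}{j\,(j+(g+1)y)}\le1+\frac{gy^2}{j^2}.$$
Multiplying over stages gives
$$\mathbf E\Big[\frac1{\lambda_{u,m'}(r_*)}\Big]\le\exp\Big(\frac{gm'y^2}{\gamma^2k^2}\Big)\le1+C_\gamma\frac{gm'y^2}{k^2},$$
where the last step uses that the exponent is at most $25/\gamma^2$.

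The played set $S$ is uniform among more than $\gamma^3n$ alive items. It contains any given pair with probability at most $(k/(\gamma^3n))^2$. So, conditionally on the past,
$$\mathbf E[g\,\mathbf 1(*\in S)]\le\frac{\eta k^2}{\gamma^6n}.$$

Let $X_t$ be the credit of $*$ after $t$ plays, held constant once the routine ends. We have shown that
$$\mathbf E[e^{-X_{t+1}}]\le\Big(1+\frac{C_\gamma\eta m'y^2}n\Big)\mathbf E[e^{-X_t}].$$
By Lemma 2, $t_0\le C_\gamma nL'/(m'y^2)$. Hence
$$\Pr(X_{t_0}\le0)\le\mathbf E[e^{-X_{t_0}}]\le\exp\big(-(1+\gamma)L'+C_\gamma\eta L'\big).$$
This $C_\gamma$ does not depend on $\eta$. Choosing $\eta\le\gamma/C_\gamma$ makes the right side at most $\delta'$. ∎

### C.3 Proof of Lemma 10

**Sample complexity and list size.** Using $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, and then (5),
$$\beta\ge\gamma\psi(u)-\frac{\gamma^2y^2}{u^2}\ge\gamma(1-2\gamma)\psi(u)>0.$$
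Therefore
$$N\le\frac{\ln k}{(1-2\gamma)\psi(u)}+\frac{C_\gamma L'}{y^2}.$$
Both bounds follow from this, (3), and $Q(u,m')\ge m'/k$.

**Correctness.** Let $*$ be a heaviest item of $S$, and rescale so that $\theta_*=u$. Call $i\in S$ *good* if $\theta_i>1$. If more than $\gamma^2k$ items are good, the uniform samples miss all of them with probability at most $\delta'$. Assume from now on that at most $\gamma^2k$ items are good.

Each update preserves $\sum_{i\in U}\pi_i$, so $\pi$ remains a probability vector. Let $V$ count the processed stages won by $*$. Let $\zeta$ be the processed stage at which $V$ reaches $N$, or the last processed stage if it never does.

At a processed stage with $*\in U$, write $p_w$ for the probability that $w$ wins, and put $q_w=\pi_w/\sum_{i\in U}\pi_i$. Since $*$ is heaviest,
$$\mathbf E[q\mid\text{past}]=\sum_{w\in U}p_wq_w\le p_*.\tag{7}$$
The right side is the conditional mean of the increment of $V$. We now bound three failure probabilities by $\delta'$ each.

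**Step 1: $V$ reaches $N$.** At a stage of size $j>\gamma k$, the number of good items other than $*$ is at most $\gamma^2k-1\le\gamma(j-1)$. The remaining items other than $*$ therefore have average weight at most $1+5\gamma$. By Lemma 2, the probability $\rho$ that $*$ wins one of the first $m'$ stages satisfies
$$\rho\ge Q\Big(\frac u{1+5\gamma},m'\Big)\ge\frac{Q(u,m')}{1+5\gamma}.$$

Condition on the history before a round, and let $\rho'$ be the probability that $V$ increases in that round. By (7), the sum of $q$ over the round's processed stages with $*\in U$ has mean at most $\rho'$. If $*$ wins one of the first $m'$ stages but that stage is not processed, this sum is at least $1/\gamma$. Markov's inequality gives $\rho-\rho'\le\gamma\rho'$, so $\rho'\ge\rho/(1+\gamma)\ge\bar p$.

After all $t$ rounds, it follows that
$$\mathbf E[e^{-\gamma V}]\le\big(1-\bar p(1-e^{-\gamma})\big)^t\le e^{-t\bar p\gamma(1-\gamma)}\le e^{-\gamma N-L'}.$$
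Hence $\Pr(V<N)\le\delta'$.

**Step 2: by then a good item has been nominated.** Consider the process
$$M=\mathbf 1(\text{no good item has been nominated})\;\pi_*^{-\gamma}\,e^{\beta V}.$$
We claim that it is a supermartingale. It cannot increase at a stage with $*\notin U$. At a processed stage with $*\in U$, the identity $e^\beta u^{-\gamma}=1-\gamma y/u$ shows that its expected multiplier is
$$\sum_{w\in U}p_w\Big(1-\frac{\gamma y}u\Big)^{\mathbf 1(w=*)}(1+yq_w)^\gamma\big(1-\kappa q_w\mathbf 1(w\text{ is good})\big).$$
We use $(1+yq_w)^\gamma\le1+\gamma yq_w$ and bound the terms in three cases.

- If $w$ is not good, then $p_w\le p_*/u$. Its term is at most $p_w+p_*\gamma yq_w/u$.
- If $w\ne*$ is good, then $(1+\gamma yq_w)(1-\kappa q_w)\le1+\gamma yq_w/u$, because $\gamma y-\kappa=\gamma y/u$. Since $p_w\le p_*$, the same bound holds.
- If $w=*$, which is good, the extra factor improves the bound to $p_*+p_*\gamma yq_*/u-p_*\gamma y/u$.

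These bounds sum to $1$, which proves the claim. Initially $M=k^\gamma$, and always $\pi_*\le1$. By optional stopping at the bounded time $\zeta$,
$$\Pr(V_\zeta=N\text{ and no good item is nominated through }\zeta)\le k^\gamma e^{-\beta N}\le\delta'.$$

**Step 3: there have been few nominations.** Consider the sum of $q$ over processed stages through $\zeta$. By (7) and optional stopping, the stages with $*\in U$ contribute at most $\mathbf E[V_\zeta]\le N$ in expectation.

A processed stage with $*\notin U$ must follow a processed win of $*$ in the same round. There are at most $N$ such rounds through $\zeta$, and each contributes at most $1/\gamma+1$. The expected number of nominations through $\zeta$ is therefore at most
$$\kappa N(2+1/\gamma)\le2Ny^2.$$
By Markov's inequality, their number exceeds $\lceil2Ny^2/\delta'\rceil$ with probability at most $\delta'$.

If none of the three failures occurs, the returned list contains a good item. ∎

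### C.4 Proof of Lemma 11

The bound on the output size is immediate in all three cases, and the first two cases make no plays. In the first case, the samples miss every strong item with probability at most $(1-\eta)^{L'/\eta}\le\delta'$. In the second, the output contains a heaviest item.

In the third case, at least $\eta B/2\ge\gamma^{-3}$ blocks contain a strong item. Since $u<6$, Theorem 6 applies to each of them. The runs are independent, so they all fail with probability at most $\delta'$. Any successful one returns an item of weight greater than $e^{-\alpha}\theta_{\max}/u$.

Since $\alpha\ge\gamma\epsilon$ and $\ln k<L$, the total number of plays is at most
$$\frac{C}{m\gamma^2\epsilon^2}\Big[(n+Bk)(\gamma^3L'+2)+Bk\ln k\Big]\le C\gamma\mathcal T+C_\gamma\mathcal E.\qquad∎$$

### C.5 Proof of Theorem 12

**Correctness.** With probability at least $1-5\delta'$, the set $F$ contains an item of weight greater than $e^{-\alpha}\theta_{\max}/u$. If more than $\eta n$ items are strong, this follows from Lemma 11. Otherwise it follows by applying Lemmas 9, 5 and 10 in turn.

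This weight exceeds $\theta_{\max}/6$, so Theorem 6 applies to the last call. With probability at least $1-6\delta'=1-\delta$,
$$\theta_I>e^{-2\alpha}\theta_{\max}/u=\theta_{\max}/R.$$

**Sample complexity.** By Lemmas 9–11, Attrition, Nominate and Backup together make at most $(1+C\gamma)\mathcal T+C_\gamma\mathcal E$ plays. By Lemma 5, Prune makes at most
$$\frac{C(\gamma^3n+k)L}{m\gamma^2\epsilon^2}\le C\gamma\mathcal T+C_\gamma\mathcal E.$$

Nominate returns a subset of $S$, so Lemmas 10 and 11 give $|F|\le C_\gamma k$ and $\ln|F|\le\ln(1+\ln k)+C_\gamma L$. By Theorem 6, the last call makes at most
$$\frac{C_\gamma k\big(L+\ln(1+\ln k)\big)}{m\epsilon^2}$$
plays. For a suitable $C'_\gamma$ we have $C_\gamma\ln(1+\ln k)\le\gamma\ln k+C'_\gamma$, so this too is at most $C\gamma\mathcal T+C_\gamma\mathcal E$. Adding the bounds completes the proof. ∎

### C.6 Proof of the Claim in Remark 3

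Since $n=k$ and $m=1$, the observations are i.i.d. winners of $[n]$. Put
$$D=\ln\Big(1+\frac{R^{1/2}+R^{-1/2}-2}k\Big),\qquad T=\lfloor(1-2\gamma)L/D\rfloor.$$
For each $i$, consider an instance with $\theta_i=R^{-1/2}$, one other weight equal to $R^{1/2}$, and the rest equal to $1$. Item $i$ is not $\epsilon$-optimal in this instance.

Under $P_0$, the log-likelihood ratio of this instance has i.i.d. increments of mean $-D$. By the law of large numbers, it is at least $-(1-\gamma)L$ at time $T$ with probability $1-o(1)$ as $\delta\to0$. A change of measure gives $P_0(\tau\le T,\,I=i)\le\delta^\gamma+o(1)$.

Summing over $i$ and letting $\gamma\to0$ shows that $\liminf_{\delta\to0}T^*/\mathcal T\ge J_0/(kD)$. As $\epsilon\to0$, we have $kD\sim4\epsilon^2$ and $J_0\sim8\epsilon^2(k-1)/k$. The ratio tends to $2(k-1)/k$, which exceeds $1$ for $k\ge3$. ∎
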